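\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AAttC}{\mathsf{AAttC}}
\newcommand{\KAttC}{\mathsf{KAttC}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\OV}{\mathsf{OV}}
\newcommand{\OVH}{\mathsf{OVH}}
\newcommand{\SETH}{\mathsf{SETH}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Fast Attention Requires Low Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention layer applies a function $f$ to each entry of a score matrix $QK^\top$, where $Q,K\in\R^{n\times d}$, and multiplies the result by a matrix of values. If $f$ is within $\epsilon$ of a polynomial of degree $g$, the polynomial method does this in time about $nR$, where $R=\binom{d+g}{d}$. Alman and Song used this method to compute softmax attention in almost linear time when $d=O(\log n)$ and the entries are bounded by $B=o(\sqrt{\log n})$.

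We show that this one number $R$ governs the problem for every function, in every superconstant dimension, and at every precision. We assume the Orthogonal Vectors Hypothesis, in its non-uniform form for the first result.
\begin{itemize}
\item Let $f$ be \emph{any} continuous function, possibly depending on $n$, and let $g$ be its $\epsilon$-approximate degree. If $d=\omega(1)$ and $R=n^{\omega(1)}$, then computing attention with $f$ to error $\poly(\epsilon/n)$ takes $n^{2-o(1)}$ time.
\item For softmax attention with $1/\poly(n)$ error, we locate the threshold in every dimension $\Omega(\log n)\le d\le n^{o(1)}$. Almost linear time is possible if $B\le\sqrt{\log n}/(2+d/\log n)^{\omega(1)}$. If $B\ge\sqrt{\log n}/(2+d/\log n)^{O(1)}$, no exponent below $2$ is possible for all inverse polynomial errors.
\end{itemize}
In particular, bounded entries do not make attention fast once $d=\log^{1.01}n$, even if all entries are below $1/\log^{100}n$.
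\end{abstract}

\section{Introduction}

Transformers \cite{vsp17} process a sequence of $n$ tokens by comparing every token with every other one. Each token supplies a query and a key in $\R^d$. Their inner products are passed through a nonlinear function, and the results are used as weights for averaging the tokens' values. Done directly, this takes $n^2$ steps, which is the dominant cost on long inputs. We use the formalization of Alman and Song \cite{as23}. Functions are applied to matrices entry by entry, and $\|\cdot\|_\infty$ is the largest absolute value of an entry.

\begin{definition}[Approximate Attention Computation $\AAttC(n,d,B,\epsilon)$, \cite{as23}]
The input is $Q,K,V\in[-B,B]^{n\times d}$. Let $A:=\exp(QK^\top/d)$ and $D:=\diag(A\one_n)$. The task is to output $T\in\R^{n\times d}$ with $\|T-D^{-1}AV\|_\infty\le\epsilon$.
\end{definition}

Alman and Song replace $\exp$ by a polynomial, which makes $A$ low rank. This gives time $n^{1+o(1)}$ when $d=O(\log n)$, $B=o(\sqrt{\log n})$ and $\epsilon=1/\poly(n)$. They also prove a conditional lower bound of $n^{2-q}$ when both $d/\log n$ and $B/\sqrt{\log n}$ are large constants, depending on $q$.

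These results leave room for much better algorithms. Entries of size $O(1)$ might permit fast attention in far higher dimension. Larger entries might be harmless in somewhat lower dimension. Most importantly, the exponential is a design choice, and some other function might be both far from low-degree polynomials and cheap to use. To include this possibility, we study the following problem.

\begin{definition}[Kernel Attention Computation $\KAttC(f,n,d,\epsilon)$]
Let $f:[0,1]\to[-1,1]$ be continuous. The input is $Q,K\in\R^{n\times d}$, with every entry of $QK^\top$ in $[0,1]$, and $v\in[-1,1]^n$. The task is to output $t\in\R^n$ with $\|t-\frac1n f(QK^\top)v\|_\infty\le\epsilon$.
\end{definition}

The function $f$ may depend on $n$, so it can absorb any temperature. We omit the row normalization so that $f$ may take both signs; see Remark~\ref{rem:normalized} for the normalized version. We ask two questions.
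\begin{itemize}
\item {\bf Q1.} Is there any function $f$, dimension and precision for which attention is fast, although the polynomial method needs superpolynomial rank?
\item {\bf Q2.} For softmax, how small must the entries be as a function of the dimension?
\end{itemize}

\subsection{Our Results}

Throughout, $d$ and $\log(1/\epsilon)$ are $n^{o(1)}$, and $\epsilon\in(0,1)$. The following quantities count the monomials that the polynomial method uses.

\begin{definition}[Monomial rank]\label{def:rank}
Let $\deg_\epsilon(f)$ be the least degree of a polynomial that is within $\epsilon$ of $f$ on $[0,1]$. Put $\lambda:=\log(n/\epsilon)$. Define
\begin{align*}
R_f:=\binom{d+\deg_\epsilon(f)}{d},\qquad
R_B:=\binom{d+g_B}{d},\quad\text{where}\quad
g_B:=\Big\lfloor B^2+\frac{\lambda}{\log(2+\lambda/B^2)}\Big\rfloor .
\end{align*}
\end{definition}

The polynomial method solves $\KAttC$ in time $n^{1+o(1)}R_f$, and $\AAttC$ in time $n^{1+o(1)}R_B^{O(1)}$ (Theorem~\ref{thm:upper}). Our main result says that when this rank is a large polynomial, no algorithm does much better than brute force. It rests on the Orthogonal Vectors Hypothesis ($\OVH$), which we state in Section~\ref{sec:hyp}.

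\begin{theorem}[Lower bound for every kernel, consequence of Theorem~\ref{thm:main}]\label{thm:kernel}
Assume non-uniform $\OVH$. For every $q>0$ there is a constant $C$ with the following property. For all $f$, $d$ and $\epsilon$, depending arbitrarily on $n$, if $d\ge C$ and $R_f\ge n^C$, then $\KAttC(f,n,d,(\epsilon/n)^{12})$ cannot be solved in time $O(n^{2-q})$.
\end{theorem}

The constant $C$ does not depend on $f$, and we assume nothing about $f$ beyond continuity. So the answer to Q1 is no in every superconstant dimension, up to a polynomial change in the error.

To apply the theorem one only has to look up an approximate degree. The ReLU function $\max\{0,2x-1\}$ has $\deg_\epsilon=\Theta(1/\epsilon)$, so it needs $n^{2-o(1)}$ time for error $n^{-24}$ whenever $d=\omega(1)$. The function $1/(1+x)$ has $\deg_\epsilon=\Theta(\log(1/\epsilon))$, so it has no almost linear time algorithm for all inverse polynomial errors once $d=\Omega(\log n)$. Both degree bounds are classical \cite{ach56,dl93}.

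For softmax we prove the same statement with a bound on the \emph{entries}, rather than on the scores, and from the usual uniform hypothesis.

\begin{theorem}[Lower bound for softmax, consequence of Theorem~\ref{thm:main}]\label{thm:softmax}
Assume $\OVH$. For every $q>0$ there is a constant $C$ such that, if $d\ge C$ and $R_B\ge n^C$, then $\AAttC(n,d,B,(\epsilon/n)^C)$ cannot be solved in time $O(n^{2-q})$.
\end{theorem}

For example, in every dimension $d\ge C$, entries of size $\sqrt d\cdot n^{C/d}$ are already hard. When $d=\Omega(\log n)$, the upper and lower bounds meet and answer Q2.

\begin{theorem}[The threshold]\label{thm:threshold}
Let $\Omega(\log n)\le d\le n^{o(1)}$.
\begin{enumerate}
\item If $B\le\sqrt{\log n}/(2+d/\log n)^{\omega(1)}$, then for every constant $C_a>0$, the problem $\AAttC(n,d,B,n^{-C_a})$ can be solved in time $n^{1+o(1)}$.
\item If $B\ge\sqrt{\log n}/(2+d/\log n)^{O(1)}$ and $\OVH$ holds, then for every $q>0$ there is a constant $C_a$ such that $\AAttC(n,d,B,n^{-C_a})$ cannot be solved in time $O(n^{2-q})$.
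\end{enumerate}
\end{theorem}

Thus entries of constant size permit almost linear time only up to dimension $\log^{1+o(1)}n$. At the other end, $d=0.01\log n$ and $B=0.01\sqrt{\log n}$ are already hard, so the transition of \cite{as23} does not depend on the size of the two constants.

We note the limits of these results. The lower bounds are conditional, and they concern inverse polynomial or smaller error. They do not determine the running time when the rank lies between $n^{\Omega(1)}$ and $n^C$. The reductions themselves are unconditional and preserve every exponent. For instance, almost linear time for all $C_a$ anywhere in the second regime of Theorem~\ref{thm:threshold} would give almost linear time for Orthogonal Vectors in every logarithmic dimension.

\paragraph{Related Work.}
The closest earlier result is due to Alman, Chu, Schild and Song \cite{acss20}. For analytic functions of the Euclidean distance, they show that fast kernel matrix-vector multiplication requires approximation by polynomials of degree $o(\log n)$. Their theorem concerns dimension $\Theta(\log n)$ and error $2^{-\poly\log n}$. Theorem~\ref{thm:kernel} needs no smoothness and gives the tradeoff between degree and dimension. Backurs, Indyk and Schmidt \cite{bis17}, Aggarwal and Alman \cite{aa22}, and Alman and Guan \cite{ag24} prove lower bounds for kernel density estimation and related problems. Sarl\'os, Song, Woodruff and Zhang \cite{sswz23} treat particular entrywise transforms of low-rank matrices. The idea of combining rescaled kernel evaluations in order to count pairs with a given score comes from \cite{acss20,ag24}.

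Lower bounds for attention begin with Keles, Wijewardena and Hegde \cite{kwh23} and with \cite{as23}. Gupta, Huang, Saha, Xu and Ye \cite{ghsxy25} reach dimension $2^{O(\log^* n)}$ with polynomially large entries. They use the dimension reduction of Chen \cite{che20}, which builds on Williams \cite{wil18}. Saha, Xu and Ye \cite{sxy26} extend the hardness of maximum inner product to every superconstant dimension. Haverbeck et al.\ \cite{hav26} obtain hardness at constant error when $d/\log n$ and $B/\sqrt{\log n}$ are large constants. To our knowledge, no earlier lower bound applies to $B=o(\sqrt{\log n})$ at inverse polynomial error.

Our upper bounds are the algorithm of \cite{as23} with its parameters tracked in general, and we claim no novelty for them. Schr\"oder and Mackey \cite{sm26} obtain related guarantees from coresets. Subquadratic algorithms in fixed dimension \cite{ghsxy25,hc26} show that a condition such as $d\ge C$ is necessary.

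\subsection{Technique Overview}

All we know about $f$ is that it is far from polynomials of degree below $g$. By Whitney's theorem, it then has a large finite difference $\Delta_h^kf(x)$ of each order $k\le g$. We use a finite difference as an AND gate. If $z_1,\dots,z_k$ are bits, then $\Delta_{h(1-z_1)}\cdots\Delta_{h(1-z_k)}f(x)$ equals $\Delta_h^kf(x)$ when all the bits are zero, and vanishes otherwise. It is also a combination of $2^k$ values of $f$ at affine functions of $z$, so it can be evaluated by calls to attention. When $d$ is much larger than $g$, each $z_b$ can check a long block of an Orthogonal Vectors instance, and this already proves the lower bound.

When $d$ is small, many bits must be packed into each coordinate. To match the rank $\binom{d+g}{d}$, we can afford only a constant number of binary digits for each input bit. Writing the bits in a constant base lets carries corrupt the inner product. We observe that the corruption is a small perturbation of a phase, and we cancel it with a truncated expansion of low rank. This reduces Orthogonal Vectors to counting, with weights, the zeros of an integer bilinear form with small range.

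It remains to detect these zeros using $f$. At high precision, a product of finite differences does so exactly. At low precision its coefficients are too large. In that case we prove that $f$ has a large finite difference on a \emph{short} interval. Averaging this difference over a window proportional to the score suppresses it, unless the score is close to zero. Scores that are close to zero but nonzero are then cancelled by another low-rank factor. This last step takes the place of the distributed PCP of Rubinstein \cite{rub18}, which the lower bound of \cite{as23} relies on. The polynomial method is thus used twice inside the proof of its own optimality.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation and states two classical facts. Section~\ref{sec:alg} gives the upper bounds. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

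Logarithms are in base $2$, and $[n]:=\{1,\dots,n\}$. We write $\ell:=\log n$ and $\lambda:=\log(n/\epsilon)$. For a nonnegative vector $z$, we write $|z|$ for the sum of its entries. For positive integers $a,b$ we often use
\begin{align}\label{eq:binom}
(1+b/a)^a\le\binom{a+b}{a}\le\big(e(1+b/a)\big)^a .
\end{align}

As in \cite{as23}, arithmetic on real numbers has unit cost. Exponentials, sines and cosines are not unit-cost operations. Where they occur as coefficients, we compute them to $\poly(\lambda)=n^{o(1)}$ bits, and we omit the resulting negligible errors. Statements about parameters that depend on $n$ are meant for all large $n$. In the results on softmax, we assume that $d$, $B$, $\epsilon$ and $g_B$ can be computed in $O(n)$ time.

\subsection{From Approximate Degree to Finite Differences}

For $h\in\R$, let $\Delta_hf(x):=f(x+h)-f(x)$. These operators commute, $\Delta_0=0$, and
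\begin{align}\label{eq:expand}
\Delta_{h_1}\cdots\Delta_{h_k}f(x)=\sum_{S\subseteq[k]}(-1)^{k-|S|}f\Big(x+\sum_{a\in S}h_a\Big).
\end{align}
We need Whitney's theorem with a constant that does not depend on the order.

\begin{lemma}[Whitney \cite{whi57}, Sendov \cite{sen87}]\label{lem:whitney}
Let $f$ be continuous on a compact interval $I$, and let $k\ge1$. There is a polynomial $P$ of degree less than $k$ such that
\begin{align*}
\max_{x\in I}|f(x)-P(x)|\le 6\sup\{|\Delta_h^kf(x)| ~:~ h>0,\ [x,x+kh]\subseteq I\}.
\end{align*}
\end{lemma}

\subsection{Growth of Polynomials}

\begin{lemma}[Chebyshev; see \cite{dl93}]\label{lem:cheb}
If $P$ has degree at most $k$ and $|P|\le1$ on $[-1,1]$, then $|P(u)|\le(2|u|)^k$ whenever $|u|\ge1$.
\end{lemma}

\section{Attention Algorithm}\label{sec:alg}

Section~\ref{sec:alg:main} records what the polynomial method gives for general parameters. Section~\ref{sec:alg:threshold} specializes it to the almost linear regime.

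\subsection{Main Upper Bound}\label{sec:alg:main}

\begin{theorem}\label{thm:upper}
Given an optimal approximating polynomial, $\KAttC(f,n,d,\epsilon)$ can be solved in time $O(ndR_f)$. For $n\ge2$, $\AAttC(n,d,B,\epsilon)$ can be solved in time $O(nd\cdot((d+1)R_B)^9)$.
\end{theorem}

\begin{proof}
If $P$ has degree $g$, then $P(\langle x,y\rangle)=\sum_\mu c_\mu x^\mu y^\mu$, where $\mu$ ranges over the $\binom{d+g}{d}$ exponent vectors with $|\mu|\le g$. So $P(QK^\top)$ can be multiplied by $d+1$ vectors in time $O(nd\binom{d+g}{d})$. This proves the first claim.

For the second claim, let $k:=9(g_B+1)$ and $u:=\lambda/B^2$. Then $k\ge9B^2(1+u/\log(2+u))$. Hence $k/(eB^2)$ is at least $9/e$. It is also at least $\sqrt{2+u}$: this is clear for $u\le7$, and follows from $\log(2+u)\le2\sqrt{2+u}$ for $u\ge7$. Therefore
\begin{align*}
(eB^2/k)^k\le(e/9)^{k/2}\cdot(2+u)^{-k/4}\le e^{-3B^2}\cdot2^{-\lambda}.
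\end{align*}
All entries of $QK^\top/d$ lie in $[-B^2,B^2]$. On this interval, the Taylor polynomial of $\exp$ of degree $k-1$ has relative error at most $e^{2B^2}(eB^2/k)^k\le\eta:=e^{-B^2}\epsilon/n$. Using it in place of $\exp$, in both $A$ and $D$, changes each output by at most $2\eta B/(1-\eta)\le\epsilon$. The number of monomials is at most $\binom{d+g_B+1}{d}^9\le((d+1)R_B)^9$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}, Part 1}\label{sec:alg:threshold}

\begin{proof}
Let $u:=\log(2+d/\ell)\ge1$ and $w:=\log(2+\ell/B^2)$. The assumption says that $u=o(w)$. In particular $w\to\infty$, and so $B^2=O(\ell/w)$. Since $\ell\le\lambda=O(\ell)$, we get $g_B=O(\ell/w)$. The function $y\mapsto y\log(e(1+d/y))$ is increasing, so Eq.~\eqref{eq:binom} gives
\begin{align*}
\log R_B=O\Big(\frac{\ell}{w}\cdot(u+\log w)\Big)=o(\ell).
\end{align*}
Now apply Theorem~\ref{thm:upper}.
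\end{proof}

\section{Hardness}\label{sec:hard}

Section~\ref{sec:hyp} states our hypothesis. Section~\ref{sec:zero} reduces Orthogonal Vectors to a problem of counting zeros, in two ways, and Section~\ref{sec:choose} shows that one of them fits whenever the rank is large. Section~\ref{sec:tests} shows how to count zeros using a test function. Sections~\ref{sec:kernel} and~\ref{sec:softmax} build test functions from an arbitrary kernel and from softmax. Section~\ref{sec:result} combines these steps.

Until Section~\ref{sec:result}, we fix constants $c\ge1$ and $\delta\in(0,0.01)$, and take $n$ large enough in terms of $c$ and $\delta$.

\subsection{Fine-Grained Hypotheses}\label{sec:hyp}

\begin{definition}[Orthogonal Vectors $\OV(n,c)$]
Let $\kappa:=\lceil c\log n\rceil$. Given $x_1,\dots,x_n,y_1,\dots,y_n\in\{0,1\}^\kappa$, decide whether $\langle x_i,y_j\rangle=0$ for some $i,j$.
\end{definition}

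\begin{hypothesis}[$\OVH$]
For every $q>0$ there is a constant $c$ such that no randomized algorithm solves $\OV(n,c)$ in time $O(n^{2-q})$. \emph{Non-uniform} $\OVH$ asserts the same for algorithms that also receive $O(n)$ real numbers depending only on $n$.
\end{hypothesis}

Earlier lower bounds for attention were mostly stated under the Strong Exponential Time Hypothesis ($\SETH$), which implies $\OVH$ \cite{wil05}. Refutations of $\SETH$ were announced in 2026; see \cite{gas26}. To our knowledge $\OVH$ remains open, and the best known bound for large $c$ is $n^{2-1/O(\log c)}$ \cite{awy15}. We do not use $\SETH$.

\subsection{Counting Zeros}\label{sec:zero}

\begin{definition}[$\Zero(n,m,r,M)$]
The input consists of $v\in[-1,1]^n$ and integer vectors $X_{i,b},Y_{j,b}\in[-M,M]^r$ for $i,j\in[n]$ and $b\in[m]$. It is promised that
\begin{align*}
z(i,j):=\big(\langle X_{i,b},Y_{j,b}\rangle\big)_{b\in[m]}\in\{0,1,\dots,M\}^m\qquad\text{for all }i,j.
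\end{align*}
The task is to compute $\sum_j\one[z(i,j)=0]\,v_j$, for every $i$, to additive error $n^{-2}$.
\end{definition}

The first reduction uses large blocks with range $M=1$.

\begin{lemma}[High dimension]\label{lem:high}
For every $m\ge1$, $\OV(n,c)$ reduces in time $O(nmr\kappa)$ to one instance of $\Zero(n,m,r,1)$, where $r=2^{\lceil\kappa/m\rceil}$.
\end{lemma}

\begin{proof}
Pad with zeros, and split the coordinates into $m$ groups of size $w=\lceil\kappa/m\rceil$. Index $\R^r$ by strings $u\in\{0,1\}^w$. Let $X_{i,b}$ be the indicator vector of the $b$-th group of $x_i$. Let $Y_{j,b}(u)$ be $1$ if $u$ is not orthogonal to the $b$-th group of $y_j$, and $0$ otherwise. Then $z(i,j)=0$ exactly when $\langle x_i,y_j\rangle=0$. Take $v=\one_n$.
\end{proof}

The second reduction uses blocks of constant size. Packing bits into integers, and squaring to turn an equation into a minimum, are as in \cite{wil18,che20}. The treatment of the carries borrows from approximate and nonuniform Fourier transforms \cite{cop94,rt18}.

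\begin{lemma}[Low dimension]\label{lem:low}
There are constants $r\ge4$ and $0<\gamma\le\delta/(r+1)$, depending only on $c$ and $\delta$, with the following property. Let $1\le m\le\gamma\ell$ and $M:=\lfloor n^{\delta/m}\rfloor$. Then $M\ge1024r$, and $\OV(n,c)$ reduces in time $O(n^{1+3\delta})$ to at most $n^{3\delta}$ instances of $\Zero(n,m,r,M)$.
\end{lemma}

\begin{proof}
{\bf Step 1: From orthogonality to parity.}
Use the encoding of Lemma~\ref{lem:high} with groups of constant size $w:=\lceil3c/\delta\rceil$. There are $p\le\delta\ell$ groups, and their inner products $z_1,\dots,z_p$ are bits. We have
\begin{align*}
\one[z_1=\dots=z_p=0]=2^{-p}\sum_{S\subseteq[p]}(-1)^{\sum_{b\in S}z_b}.
\end{align*}
For each $S$, the exponent is an inner product of two Boolean vectors, which we pad to length $L:=2^w\lceil\ell\rceil$. Thus $\ell\le L\le c_1\ell$, where $c_1:=2^{w+1}$. It suffices to solve $2^p\le n^\delta$ instances of the following problem: given $x_i,y_j\in\{0,1\}^L$, compute $\sum_j(-1)^{\langle x_i,y_j\rangle}$, for every $i$, to error $1/3$.

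We now choose the constants. Let $\eta\in(0,1/2)$ have binary entropy at most $\delta/c_1$. Then at most $n^\delta$ subsets of $[L]$ have size at most $\eta L$. Let $\beta\ge8$ be an even integer with $(7/\beta)^\eta\le1/8$. Put
\begin{align*}
s:=\lceil8c_1(\log\beta)/\delta\rceil,\qquad r:=(s+1)^2,\qquad \gamma:=\delta/(r+1+4\log s+8\log\beta).
\end{align*}

{\bf Step 2: Packing.}
Consider one pair $x,y\in\{0,1\}^L$. Split $[L]$ into $ms$ chunks of length at most $t:=\lceil L/(ms)\rceil$, and treat missing bits as zero. If a chunk has bits $x(1),\dots,x(t)$ and $y(1),\dots,y(t)$, encode them by the integers
\begin{align*}
\xi:=\sum_{a=1}^tx(a)\beta^{a-1}\qquad\text{and}\qquad\zeta:=\sum_{a'=1}^ty(a')\beta^{t-a'}.
\end{align*}
Both are less than $\beta^t$. We have $\xi\zeta/\beta^{t-1}=\sum_{a,a'}x(a)y(a')\beta^{a-a'}$, and the terms with $a>a'$ are even integers. Hence
\begin{align*}
\xi\zeta/\beta^{t-1}\equiv\sum_ax(a)y(a)+\sum_ax(a)e_a(y)\pmod 2,\qquad e_a(y):=\sum_{a'>a}y(a')\beta^{a-a'}\in[0,2/\beta].
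\end{align*}
Let $\xi(x),\zeta(y)\in\mathbb{Z}^{ms}$ collect the encodings of all the chunks. Summing the congruences and exponentiating gives
\begin{align}\label{eq:phase}
(-1)^{\langle x,y\rangle}=\exp\big(\pi\mathbf{i}\langle\xi(x),\zeta(y)\rangle/\beta^{t-1}\big)\cdot\prod_{a\in[L]}\big(1+x(a)\phi_a(y)\big),
\end{align}
where $\mathbf{i}^2=-1$ and $\phi_a(y):=\exp(-\pi\mathbf{i}e_a(y))-1$. Note that $|\phi_a(y)|\le7/\beta$.

For $U\subseteq[L]$, write $x^U:=\prod_{a\in U}x(a)$ and $\phi^U(y):=\prod_{a\in U}\phi_a(y)$. The product in Eq.~\eqref{eq:phase} equals $\sum_Ux^U\phi^U(y)$. The terms with $|U|>\eta L$ have total absolute value at most
\begin{align*}
2^L(7/\beta)^{\eta L}\le4^{-L}\le n^{-2},
\end{align*}
where the first step uses the choice of $\beta$, and the second uses $L\ge\ell$.

{\bf Step 3: From phases to zeros.}
Group the chunks into $m$ blocks of $s$ chunks. Write $\xi_b(x),\zeta_b(y)\in\mathbb{Z}^s$ for the $b$-th block. Then $0\le\langle\xi_b(x),\zeta_b(y)\rangle<H:=s\beta^{2t}$. By Step 2, $\sum_j(-1)^{\langle x_i,y_j\rangle}$ is within $1/n$ of
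\begin{align}\label{eq:sum}
\sum_{|U|\le\eta L}\ \sum_{\tau\in\{0,\dots,H-1\}^m}x_i^U\exp(\pi\mathbf{i}|\tau|/\beta^{t-1})\sum_j\phi^U(y_j)\,\one\big[\langle\xi_b(x_i),\zeta_b(y_j)\rangle=\tau_b\text{ for all }b\big].
\end{align}
For each $\tau$, set $X_{i,b}:=(\xi_b(x_i),1)^{\otimes2}$ and $Y_{j,b}:=(\zeta_b(y_j),-\tau_b)^{\otimes2}$. These vectors have dimension $r$ and entries of absolute value at most $H^2$. Their inner product is $(\langle\xi_b(x_i),\zeta_b(y_j)\rangle-\tau_b)^2\in[0,H^2]$. Moreover,
\begin{align*}
m\log H^2=2m\log s+4mt\log\beta\le\frac{4c_1\ell\log\beta}{s}+m(2\log s+4\log\beta)\le\delta\ell,
\end{align*}
where the second step uses $mt\le L/s+m$, and the last uses the choices of $s$ and $\gamma$. Therefore $M\ge H^2\ge4096s^2\ge1024r$.

Since $|\phi^U(y_j)|\le1$, the real and imaginary parts of each inner sum in Eq.~\eqref{eq:sum} are instances of $\Zero(n,m,r,M)$. There are at most $2n^\delta H^m\le2n^{1.5\delta}$ of them. Their coefficients have absolute value at most $1$, so the total error is at most $1/n+2n^{1.5\delta-2}<1/3$. Over all the sets $S$ of Step 1, we use at most $2n^{2.5\delta}$ instances, and each takes $n\cdot\poly(\ell)$ time to write down.
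\end{proof}

\subsection{From Large Rank to a Hard Instance}\label{sec:choose}

\begin{lemma}\label{lem:cases}
There is a constant $C$, depending only on $c$ and $\delta$, such that if $d\ge C$ and $\binom{d+g}{d}\ge n^C$, then one of the following holds.
\begin{itemize}
\item {\bf Case 1.} Lemma~\ref{lem:high} has parameters $m,r$ with $mr<d$ and $m\le\min\{g,\delta\ell\}$.
\item {\bf Case 2.} Lemma~\ref{lem:low} has parameters $m,r,M$ with $mr<d$ and $mM^8\le g$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $R:=\binom{d+g}{d}$. Since $R>1$, we have $g\ge1$. We show that if neither case holds, then $\log R=O(\ell)$, with a constant depending only on $c$ and $\delta$.

Take $r$ and $\gamma$ from Lemma~\ref{lem:low}, and let $C\ge2r$. Put $m:=\lfloor\min\{\gamma\ell,d/(2r)\}\rfloor\ge1$ and $M:=\lfloor n^{\delta/m}\rfloor$. Then $mr<d$. Since Case 2 fails, $g<mM^8$.

Suppose first that $d/(2r)\le\gamma\ell$. Then $d\le4rm$ and $g\le dM^8$. By Eq.~\eqref{eq:binom},
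\begin{align*}
R\le(e(1+M^8))^d\le M^{9d}\le M^{36rm}\le n^{36r\delta}.
\end{align*}

Otherwise $m\ge\gamma\ell/2$, so $M\le2^{2\delta/\gamma}$. Hence $g\le c_2\ell$, where $c_2:=2^{16\delta/\gamma}$. Let $m':=\min\{g,\lfloor\delta\ell\rfloor\}$, so that $g/m'\le2c_2/\delta$. Since Case 1 fails for $m'$, we have $d\le m'2^{\lceil\kappa/m'\rceil}\le g\cdot2^{\kappa/m'+1}$. By Eq.~\eqref{eq:binom},
\begin{align*}
\log R\le g\log(e(1+d/g))\le g(\kappa/m'+4)\le2c_2\kappa/\delta+4c_2\ell=O(\ell).
\end{align*}
This proves the lemma.
\end{proof}

From now on, $m,r,M$ are the parameters given by Lemma~\ref{lem:cases}, with $M=1$ in Case 1. In Case 2 we will freely use $M^m\le n^\delta$ and $M\ge1024r\ge4096$.

\subsection{From Tests to Counting Zeros}\label{sec:tests}

\begin{definition}[Tests]
A function $G:\{0,\dots,M\}^m\to\R$ is an \emph{exact test} if $G(z)=\one[z=0]$. It is a \emph{gapped test} if $G(0)=1$ and $|G(z)|\le n^{-5}$ whenever $|z|>m$. To \emph{apply} $G$ to an instance of $\Zero$ is to compute $\sum_jG(z(i,j))v_j$, for every $i$, to error $n^{-3}$.
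\end{definition}

One application of an exact test solves $\Zero$. A gapped test says nothing about the range $1\le|z|\le m$, but a polynomial of low rank removes that range.

\begin{lemma}[Removing the gap]\label{lem:gap}
In Case 2, $\Zero(n,m,r,M)$ can be solved by $n^\delta$ applications of any gapped test and $O(n^{1+2\delta})$ further time.
\end{lemma}

\begin{proof}
Let $P(u):=\prod_{a=1}^m(1-u/a)$. Then $P(0)=1$ and $P(1)=\dots=P(m)=0$. For an integer $m<u\le mM$, we have $|P(u)|=\binom{u-1}{m}\le(eM)^m\le n^{2\delta}$. So for every $z$,
\begin{align*}
\big|P(|z|)G(z)-\one[z=0]\big|\le n^{-4}.
\end{align*}
Let $X_i,Y_j\in[-M,M]^{mr}$ be the concatenations of the blocks, so that $|z(i,j)|=\langle X_i,Y_j\rangle$. Expand $P(\langle X,Y\rangle)=\sum_{|\mu|\le m}c_\mu(X/M)^\mu(Y/M)^\mu$. The number of terms is $\binom{mr+m}{m}\le2^{m(r+1)}\le n^\delta$, by the bound on $\gamma$. The coefficients satisfy
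\begin{align*}
\sum_\mu|c_\mu|\le\prod_{a=1}^m\Big(1+\frac{mrM^2}{a}\Big)=\binom{mrM^2+m}{m}\le M^{3m}\le n^{3\delta}.
\end{align*}
For each $\mu$, apply $G$ with the values $v_j(Y_j/M)^\mu\in[-1,1]$. Multiply the $i$-th result by $c_\mu(X_i/M)^\mu$, and sum over $\mu$. The total error is at most $n^{3\delta}\cdot n^{-3}+n\cdot n^{-4}\le n^{-2}$.
\end{proof}

\subsection{Tests from an Arbitrary Kernel}\label{sec:kernel}

In this subsection $g:=\deg_\epsilon(f)$. Call an affine map $\alpha:\R^m\to\R$ \emph{admissible} if it maps $\{0,\dots,M\}^m$ into $[0,1]$. An \emph{$f$-sum} is a function $\sum_aw_af(\alpha_a(z))$ in which every $\alpha_a$ is admissible. Its \emph{size} is the number of terms, and its \emph{weight} is $\sum_a|w_a|$.

We first show that very high degree is already visible on a short interval.

\begin{lemma}[Localization]\label{lem:local}
In Case 2, suppose that $\lambda<mM^2$, and let $k:=\lceil7\lambda\rceil$. Then there are $x$ and $h>0$ with $[x,x+kh]\subseteq[0,1]$, $kh\le1/(16M)$, and $|\Delta_h^kf(x)|>\epsilon/12$.
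\end{lemma}

\begin{proof}
Suppose not. Let $\Lambda:=16M$ and $N:=mM^7$. For $j=0,\dots,N$, let $I_j$ be the set of points of $[0,1]$ within $1/(2\Lambda)$ of $j/N$. Its length is between $1/(2\Lambda)$ and $1/\Lambda$. By Lemma~\ref{lem:whitney}, some polynomial $P_j$ of degree less than $k$ is within $\epsilon/2$ of $f$ on $I_j$. In particular $|P_j|\le2$ on $I_j$. Rescaling $I_j$ to $[-1,1]$ maps $[0,1]$ into $[-4\Lambda,4\Lambda]$. So Lemma~\ref{lem:cheb} gives $|P_j|\le2(8\Lambda)^k$ on $[0,1]$.

We glue these polynomials together with Bernstein weights:
\begin{align*}
P(x):=\sum_{j=0}^N\binom Njx^j(1-x)^{N-j}P_j(x).
\end{align*}
Fix $x\in[0,1]$. By Hoeffding's inequality, the indices $j$ with $x\notin I_j$ have total weight at most $2\exp(-N/(2\Lambda^2))$. Hence
\begin{align*}
|P(x)-f(x)|\le\epsilon/2+6(8\Lambda)^k\exp(-N/(2\Lambda^2)).
\end{align*}
The second term is at most $\epsilon/2$, because
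\begin{align*}
k\ln(8\Lambda)+\ln(12/\epsilon)\le8mM^2\cdot M+mM^2\le mM^5/512=N/(2\Lambda^2).
\end{align*}
So $P$ is within $\epsilon$ of $f$ on $[0,1]$. Its degree is less than $N+k\le mM^8\le g$, which contradicts the definition of $g$.
\end{proof}

\begin{lemma}[Key lemma]\label{lem:key}
There is an $f$-sum of size at most $n^{2\delta}$ and weight at most $(n/\epsilon)^8$ which is an exact test in Case 1, and a gapped test in Case 2.
\end{lemma}

\begin{proof}
For $1\le k\le g$, no polynomial of degree less than $k$ is within $\epsilon$ of $f$. So Lemma~\ref{lem:whitney} gives $x$ and $h>0$ with
\begin{align}\label{eq:witness}
[x,x+kh]\subseteq[0,1]\qquad\text{and}\qquad|\Delta_h^kf(x)|>\epsilon/6 .
\end{align}
We may replace $f(x)$ by $f(1-x)$ at any point. This does not change the class of $f$-sums. It reflects the interval $[x,x+kh]$ and preserves the absolute value of the difference on it.

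{\bf Case 1.} Use Eq.~\eqref{eq:witness} with $k=m$, and set
\begin{align*}
G(z):=\frac{\Delta_{h(1-z_1)}\cdots\Delta_{h(1-z_m)}f(x)}{\Delta_h^mf(x)}.
\end{align*}
Since $\Delta_0=0$, this is an exact test. By Eq.~\eqref{eq:expand}, it is an $f$-sum of size $2^m\le n^\delta$ and weight at most $6n^\delta/\epsilon$.

{\bf Case 2a: $mM^2\le\lambda$.} Use Eq.~\eqref{eq:witness} with $k=mM$, and let $h':=h/(4M)$. The operator $\Delta_h$ is a sum of $4M$ translates of $\Delta_{h'}$. So $\Delta_h^kf(x)$ is a sum of $(4M)^k$ terms $\Delta_{h'}^kf(x')$, each with $[x',x'+kh']\subseteq[x,x+kh]$. Choose $x'$ with
\begin{align*}
|\Delta_{h'}^kf(x')|>\epsilon/(6(4M)^k).
\end{align*}
We have $kh'\le1/(4M)$. After reflecting if necessary, $x'\ge1/4$. Set
\begin{align*}
G(z):=\frac{\big(\prod_{b=1}^m\prod_{u=1}^M\Delta_{h'(1-z_b/u)}\big)f(x')}{\Delta_{h'}^kf(x')}.
\end{align*}
Each of the $k$ steps $h'(1-z_b/u)$ lies in $[-Mh',h']$. So every argument of $f$ in the expansion \eqref{eq:expand} lies in $[x'-1/4,x'+kh']\subseteq[0,1]$. Clearly $G(0)=1$. If $z_b\ne0$ for some $b$, then the factor with $u=z_b$ is $\Delta_0$, and $G(z)=0$. Thus $G$ is an exact test, and in particular a gapped test. Its weight is at most
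\begin{align*}
6(8M)^{mM}/\epsilon\le6\cdot2^{mM^2}/\epsilon\le6n/\epsilon^2 .
\end{align*}

{\bf Case 2b: $mM^2>\lambda$.} Take $k,x,h$ from Lemma~\ref{lem:local}. After reflecting if necessary, $x\le1/2$. Let $\sigma$ be the sum of $k$ independent uniform random variables on $[0,1/(4k)]$, and set
\begin{align*}
G(z):=\frac{\E_\sigma\big[\Delta_h^kf\big(x+\sigma|z|/(mM)\big)\big]}{\Delta_h^kf(x)}.
\end{align*}
Every argument of $f$ lies in $[x,x+kh+1/4]\subseteq[0,1]$. So $G$ is an average of $f$-sums, each of weight at most $12\cdot2^k/\epsilon\le(n/\epsilon)^8$. Clearly $G(0)=1$.

Now let $|z|>m$, and put $t:=|z|/(4kmM)\ge1/(4kM)$. Extend $f$ continuously to $\R$, keeping $|f|\le1$, and define the moving average $\mathcal{A}_t\psi(y):=\frac1t\int_0^t\psi(y+u)\,du$. The numerator of $G(z)$ equals $(\Delta_h\mathcal{A}_t)^kf(x)$. For every bounded continuous $\psi$,
\begin{align*}
|\Delta_h\mathcal{A}_t\psi(y)|=\frac1t\Big|\int_t^{t+h}\psi(y+u)\,du-\int_0^h\psi(y+u)\,du\Big|\le\frac{2h}{t}\sup|\psi|\le\frac12\sup|\psi|,
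\end{align*}
where the last step uses $2h/t\le8khM\le1/2$. Therefore $|G(z)|\le12\cdot2^{-k}/\epsilon\le n^{-5}$, and $G$ is a gapped test.

{\bf Reducing the size in Case 2.} View functions on $\{0,\dots,M\}^m$ as vectors of dimension $(M+1)^m$. The admissible maps form a compact set and $f$ is continuous. Hence the set of vectors $\pm(n/\epsilon)^8f\circ\alpha$, with $\alpha$ admissible, is compact, and so is its convex hull. In both subcases $G$ lies in this convex hull. By Carath\'eodory's theorem, $G$ is a convex combination of at most $(M+1)^m+1\le n^{2\delta}$ of these vectors.
\end{proof}

\subsection{Tests from Softmax}\label{sec:softmax}

In this subsection $g:=g_B\ge1$. We construct the tests explicitly, and we keep track of the sizes of the entries. Put $\theta_0:=B^2/(2mrM^2)$. An \emph{exponential sum} is a function $\sum_aw_a\exp(-\langle\theta_a,z\rangle)$ in which every $\theta_a$ lies in $[0,\theta_0]^m$. Size and weight are defined as before.

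\begin{lemma}[Removing the normalization]\label{lem:norm}
Let $\theta\in[0,\theta_0]^m$ and $\epsilon'\le B/(2n)$. Given an instance of $\Zero(n,m,r,M)$, two calls to $\AAttC(n,d,B,\epsilon')$ compute $\sum_j\exp(-\langle\theta,z(i,j)\rangle)v_j$, for every $i$, to error $8n^2\epsilon'/B$.
\end{lemma}

\begin{proof}
Let $\rho:=\lfloor d/(mr)\rfloor\ge d/(2mr)$. The $i$-th query consists of $\rho$ copies of each block $(B/M)X_{i,b}$. The $j$-th key consists of $\rho$ copies of each block $-\frac{\theta(b)dM}{\rho B}Y_{j,b}$. Pad both with zeros to dimension $d$. By the choice of $\theta_0$, all entries lie in $[-B,B]$. The corresponding entry of $A$ is $\exp(-\langle\theta,z(i,j)\rangle)\in(0,1]$.

Split the keys into two halves, and make one call for each half. In each call, fill the remaining rows of $K$ with zeros, so that their entries in $A$ equal $1$. Then $1\le D_{i,i}\le n$. Let the first column of $V$ be $Bv_j$ on the real keys and $0$ elsewhere. Let the second column be $B$ on one of the filler keys and $0$ elsewhere. All other columns are zero.

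Let $S_i\in[-n,n]$ be the desired sum over this half. Dividing the outputs by $B$ gives $S_i/D_{i,i}$ and $1/D_{i,i}\ge1/n$, each to error $\eta:=\epsilon'/B\le1/(2n)$. Their ratio is within $2n\eta(1+|S_i|)\le4n^2\eta$ of $S_i$.
\end{proof}

\begin{lemma}\label{lem:exp}
There is an exponential sum of size at most $n^{2\delta}$ and weight at most $n^{c+1}2^{4\lambda}$ which is an exact test in Case 1, and a gapped test in Case 2. It can be computed in time $n^{2\delta}\poly(\lambda)$. Moreover, $1/B\le2^{2\lambda}$.
\end{lemma}

\begin{proof}
Let $y:=\lambda/\log(2+\lambda/B^2)\le\lambda$, so that $g\le B^2+y$. For $1\le k\le g$,
\begin{align}\label{eq:cost}
k\log\max\{1,k/B^2\}\le(B^2+y)\log(1+y/B^2)\le y\log e+y\log(2+\lambda/B^2)\le3\lambda .
\end{align}
Taking $k=1$ gives the bound on $1/B$. Below we use $1-e^{-u}\ge u/2$ for $u\in[0,1]$.

{\bf Case 1.} Let $\theta:=\min\{1,\theta_0\}$, and set
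\begin{align*}
G(z):=\prod_{b=1}^m\frac{e^{-\theta z_b}-e^{-\theta}}{1-e^{-\theta}}.
\end{align*}
This is an exact test of size $2^m$. Its weight is at most
\begin{align*}
(4/\theta)^m\le(8r)^m\max\{1,m/B^2\}^m\le2^{\kappa+4m}\cdot2^{3\lambda}\le n^{c+1}2^{3\lambda},
\end{align*}
where the second step uses $r=2^{\lceil\kappa/m\rceil}$ and Eq.~\eqref{eq:cost}.

{\bf Case 2a: $mM^2\le\lambda$.} Let $N:=mM$ and $\theta:=\min\{1,\theta_0\}/N$, and set
\begin{align*}
G(z):=\prod_{u=1}^N\frac{e^{-\theta|z|}-e^{-\theta u}}{1-e^{-\theta u}}.
\end{align*}
This is an exact test. It is a polynomial of degree $N$ in $e^{-\theta|z|}$, so it is an exponential sum of size $N+1$. Let $k:=2mrM^2$. Then $N\le k\le g$ and $1/\theta_0=k/B^2$. The weight is at most
\begin{align*}
(4/\theta)^N/N!\le(4e)^N\max\{1,k/B^2\}^N\le2^{\lambda}\cdot2^{3\lambda},
\end{align*}
where the last step uses $4N\le\lambda$ and Eq.~\eqref{eq:cost}.

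{\bf Case 2b: $mM^2>\lambda$.} Here $B^2\ge g-\lambda\ge mM^7$, so $\theta_0\ge M^4$. Set $G(z):=\exp(-M^4|z|)$. If $|z|>m$, then $G(z)\le\exp(-M^2\lambda)\le n^{-5}$. This is a gapped test of size and weight $1$.
\end{proof}

\subsection{Hardness Result}\label{sec:result}

\begin{theorem}[Main reduction]\label{thm:main}
For every $c\ge1$ and $\delta\in(0,0.01)$ there is a constant $C$ such that the following holds for all $d\ge C$ and all large $n$.
\begin{enumerate}
\item Suppose that $R_f\ge n^C$, and that $\KAttC(f,n,d,(\epsilon/n)^{12})$ can be solved in time $T$. Then $\OV(n,c)$ can be solved in time $O(n^{7\delta}(T+nd))$, given $n^{3\delta}$ real numbers that do not depend on the input vectors.
\item Suppose that $R_B\ge n^C$, and that $\AAttC(n,d,B,(\epsilon/n)^C)$ can be solved in time $T$. Then $\OV(n,c)$ can be solved in time $O(n^{7\delta}(T+nd))$, with no such advice.
\end{enumerate}
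\end{theorem}

\begin{proof}
Take $C\ge c+14$ large enough for Lemma~\ref{lem:cases}. Apply that lemma with $g=\deg_\epsilon(f)$ in Part 1, and with $g=g_B$ in Part 2. By Lemmas~\ref{lem:high}, \ref{lem:low} and~\ref{lem:gap}, it suffices to make $n^{4\delta}$ applications of an exact test in Case 1, or of a gapped test in Case 2.

For Part 1, the advice is $m,r,M$ and the $f$-sum of Lemma~\ref{lem:key}. Consider one of its terms, with $\alpha(z)=a_0+\sum_ba_bz_b$. Use the queries $(1,X_{i,1},\dots,X_{i,m})$ and the keys $(a_0,a_1Y_{j,1},\dots,a_mY_{j,m})$. They have dimension $mr+1\le d$, and we pad them with zeros. The scores are $\alpha(z(i,j))\in[0,1]$, so this is a valid instance of $\KAttC$. One call gives $\sum_jf(\alpha(z(i,j)))v_j$ to error $n(\epsilon/n)^{12}$. Summing over the terms applies the test with error at most
\begin{align*}
(n/\epsilon)^8\cdot n(\epsilon/n)^{12}\le n^{-3}.
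\end{align*}

For Part 2, evaluate each term of the test of Lemma~\ref{lem:exp} by Lemma~\ref{lem:norm}, with $\epsilon'=2^{-C\lambda}$. Since $1/B\le2^{2\lambda}$ and $n\le2^\lambda$, we have $\epsilon'\le B/(2n)$. The error is at most
\begin{align*}
n^{c+1}2^{4\lambda}\cdot8n^2\cdot2^{-C\lambda}\cdot2^{2\lambda}\le n^{-3}.
\end{align*}

In both parts we make $O(n^{6\delta})$ calls, and each takes $O(nd)$ time to prepare. If the given algorithm is randomized, we repeat each call $O(\log n)$ times and take entrywise medians.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:kernel} and~\ref{thm:softmax}]
We may assume that $q<0.1$. Let $c\ge1$ be the constant that the hypothesis gives for $q/2$, and let $\delta:=q/14$. By Theorem~\ref{thm:main} and $d=n^{o(1)}$, an algorithm with $T=O(n^{2-q})$ would solve $\OV(n,c)$ in time $O(n^{2-q/2})$.
\end{proof}

\begin{remark}[Normalized kernel attention]\label{rem:normalized}
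Suppose that $f\ge0$ and $f(x_0)=1$ for some $x_0$. Then Theorem~\ref{thm:kernel} also holds when each row of $f(QK^\top)$ is divided by its sum, with error $(\epsilon/n)^{14}$. Indeed, the key $(x_0,0,\dots,0)$ has weight $1$ for every query in our reduction. It can therefore serve as the filler key in the proof of Lemma~\ref{lem:norm}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, Part 2]
Let $u:=\log(2+d/\ell)$, so that $1\le u=o(\ell)$. By assumption, there are constants $a,b>0$ with $d\ge a\ell$ and $B^2\ge\ell\cdot2^{-bu}$. Take $\epsilon:=n^{1-J}$ for a large constant $J$, so that $\lambda=J\ell$. Then
\begin{align*}
\log(2+\lambda/B^2)\le(\log(3J)+b)\,u .
\end{align*}
Put $J_1:=J/(\log(3J)+b)$. For large $n$ we get $g_B\ge g_0:=\lfloor J_1\ell/u\rfloor\ge J_1\ell/(2u)$.

Suppose that $d/\ell\ge J_1^2$. Then $d/g_0\ge\sqrt{d/\ell}\ge2^{u/4}$. By Eq.~\eqref{eq:binom}, $\log R_B\ge g_0u/4\ge J_1\ell/8$.

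Otherwise $g_B\ge J_2\ell$, where $J_2:=J_1/(2\log(2+J_1^2))$. Since $R_B$ is increasing in $d$, we may replace $d$ by $\lfloor a\ell\rfloor$. Then Eq.~\eqref{eq:binom} gives $\log R_B\ge(a\ell/2)\log(1+J_2/a)$.

Both $J_1$ and $J_2$ tend to infinity with $J$. So we can choose $J$ such that $R_B\ge n^C$ for all large $n$, where $C$ is the constant of Theorem~\ref{thm:softmax}. That theorem gives the claim with $C_a=JC$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under non-uniform $\OVH$, attention takes almost linear time when its monomial rank is $n^{o(1)}$, and almost quadratic time when that rank is $n^{\omega(1)}$. This holds for every continuous function of the scores, in every superconstant dimension, up to a polynomial change in the error. For softmax, the same reductions give the threshold on the entries in every dimension from $\Omega(\log n)$ to $n^{o(1)}$. The main remaining question is how the running time depends on the rank when the rank is a fixed polynomial in $n$. It would also be interesting to know which functions admit fast algorithms when the error is much larger than $1/n$, where random sampling begins to help.

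\end{document}
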